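# Compact Minimal Cut-Generating Functions Do Not Approximate the Corner Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols, Wolsey, and Yıldız proved that, when the set $S$ lies in the cone of the columns, every cut is dominated by one whose cut-generating function is given by a small linear program. It is also known that minimal cut-generating functions dominate all others. We show that small size and minimality cannot be combined, even approximately and even for $S=b+\mathbb Z^q$. There is a $\delta>0$ such that, for infinitely many $q$ and all $\alpha,\beta\geq1$, some rational instance with $O(q^4)$ columns positively spanning $\mathbb R^q$ has the following property. The functions that are within a factor $\alpha$ of a minimal one and have a linear or semidefinite formulation of size at most $2^{\delta q}$, taken all together, do not approximate the corner polyhedron within the factor $\beta$. Minimal functions of size $2^q$ describe it exactly. The proof is a geometric reduction from stable set polytopes, combined with a recent lower bound for their extension complexity.

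**Keywords:** Mixed Integer Programming, Corner Polyhedron, Maximal Lattice-Free Sets, Extended Formulations

**Mathematics Subject Classification:** 90C11, 52B20

## 1 Introduction

This paper concerns the continuous corner relaxation

$$X=X(R,S):=\{x\in\mathbb R^n_+:\ Rx\in S\},\tag{1}$$

where $R=[r_1,\dots,r_n]$ is a rational $q\times n$ matrix and $S=b+\mathbb Z^q$ with $b\in\mathbb Q^q\setminus\mathbb Z^q$. The *denominator* of $b$ is the least positive integer $D$ with $Db\in\mathbb Z^q$. A function $\rho:\mathbb R^q\to\mathbb R$ is a *cut-generating function* if the cut

$$\sum_{j=1}^n\rho(r_j)x_j\geq1\tag{2}$$

is valid for $X(R,S)$ for all $n$ and $R$. A family of such functions *approximates $X$ within $\beta$* if $\beta x\in\operatorname{conv}X$ whenever $x\geq0$ satisfies all of their cuts.

Two families are known to achieve $\beta=1$. The first consists of the pointwise *minimal* functions, which are the gauges of the maximal $S$-free convex neighborhoods of the origin [BC09, Zam09, BCCZ10]. (A set is *$S$-free* if its interior misses $S$.) Much of the theory is devoted to them; see [BCD15, CCD+15].

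The second family comes from the sufficiency theorem of [CWY15]. Its hypothesis $S\subset\operatorname{cone}R$ means here that $\operatorname{cone}R=\mathbb R^q$. Under this hypothesis, a valid cut $c^\top x\geq1$ is dominated by the cut of the function

$$h_c(r):=\min\{c^\top x:\ Rx=r,\ x\geq0\}.$$

This function need not be minimal, but it has a short description. Let $\operatorname{xc}(K)$ be the least number of inequalities in a linear extended formulation of a set $K$. Let $\operatorname{sxc}(K)$ be the least order of the matrix inequality in a semidefinite extended formulation, so that $\operatorname{sxc}\leq\operatorname{xc}$. The *linear size* and *semidefinite size* of $\rho$ are these two numbers for $K=\{r:\rho(r)\leq1\}$. Then $h_c$ has linear size at most $n+1$.

We ask whether the theorem of [CWY15] can be improved so that it delivers functions that are both small and minimal. We allow three relaxations. Any number of functions may be used together, their cuts may lose a factor $\beta$, and each function $\rho$ need only be *$\alpha$-minimal*, meaning that $\psi\leq\rho\leq\alpha\psi$ for some minimal cut-generating function $\psi$.

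The closest earlier result is due to Averkov, Basu, and Paat [ABP18], extending the two-row analysis of [BBCM11]. They show that $S$-free polyhedra with at most $i$ facets achieve a factor depending only on $q$ if and only if $i>2^{q-1}$. Counting facets does not answer our question. For example, a cross-polytope has $2^q$ facets and linear size at most $2q$, and generalized cross-polytopes are used in [BS19] to obtain efficient functions. Moreover, no lower bound on size above $n+1$ can hold unless minimality is used, because of $h_c$.

Our main theorem shows that approximate minimality is enough to force large size. We write $\operatorname{STAB}(G)$ for the stable set polytope of a graph $G$.

**Theorem 1.1.** *For every graph $G$ on $N\geq2$ vertices there are integers $q=3N+O(\log N)$, $n=O(q^4)$, and $D_0$ with the following property. For every even $D\geq D_0$ there are $b\in\mathbb Q^q$ with denominator $D$ and a rational $q\times n$ matrix $R$ with $\operatorname{cone}R=\mathbb R^q$ such that:*

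1. *the inequality $\sum_jx_j\geq1$ is valid for $X$;*
2. *for every $\alpha\geq1$, the point $(2\alpha/D)\mathbf 1$ satisfies the cut of every $\alpha$-minimal function whose linear size is less than $\operatorname{xc}(\operatorname{STAB}(G))$ or whose semidefinite size is less than $\operatorname{sxc}(\operatorname{STAB}(G))$.*

*In particular, these functions do not approximate $X$ within any $\beta<D/(2\alpha n)$.*

The recent preprint [Exp26, Theorem B.1] gives $N$-vertex graphs, for infinitely many $N$, with $\operatorname{sxc}(\operatorname{STAB}(G))\geq2^{\Omega(N)}$. Applying Theorem 1.1 to them yields the following.

**Corollary 1.2.** *There is a $\delta>0$ such that, for infinitely many $q$ and all $\alpha,\beta\geq1$, there is a rational instance with $\operatorname{cone}R=\mathbb R^q$ and $n=O(q^4)$ on which the $\alpha$-minimal functions of linear or semidefinite size at most $2^{\delta q}$ do not approximate $X$ within $\beta$.*

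The earlier graphs of [GJW18, Theorem 1] satisfy $\operatorname{xc}(\operatorname{STAB}(G))\geq2^{\Omega(N/\log N)}$. They give the same conclusion for linear size $2^{\delta q/\log q}$, independently of [Exp26].

The exponent in Corollary 1.2 is optimal up to the value of $\delta$, since every minimal function has linear size at most $2^q$. Section 3 shows that, for minimal functions, the linear dependence on $D$ is optimal as well. The threshold $D_0$ comes from a compactness argument and is not explicit. Section 3 therefore also gives a version for data of polynomial encoding length, assuming $\mathrm{NP}\not\subset\mathrm P/\mathrm{poly}$.

## 2 Proof of the Main Theorem

We first fix notation and recall the results we need. For a polytope $P$, let $\sigma_P(\xi):=\max_{y\in P}y^\top\xi$ and $P^\circ:=\{\xi:\sigma_P(\xi)\leq1\}$. The incidence vector of a set $I$ is $\chi_I$.

The following facts are from [Lov89, BC09, BCCZ10]; see [BCD15, Section 4.1] and [ABP18, Theorem 7]. By a linear change of coordinates, they hold whenever $S$ is a translate of a full-dimensional lattice and $0\notin S$.

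* **(F1)** A full-dimensional closed convex $S$-free set is maximal if and only if it is a polyhedron with a point of $S$ in the relative interior of each facet. It then has at most $2^q$ facets.
* **(F2)** The minimal cut-generating functions are exactly the functions $\max_\ell\ell(r)$, where $\ell(r)\leq1$ ranges over the facet inequalities of a maximal $S$-free set with the origin in its interior.

The *slack matrix* of a list of inequalities and a list of points records the slack of each inequality at each point. We use the following facts from [Yan91], [BCR11], and [FGP+15, Theorems 2.12 and 3.3].

* **(F3)** For a polytope of positive dimension, $\operatorname{xc}$ and $\operatorname{sxc}$ equal the nonnegative rank and the positive semidefinite rank of the slack matrix of its facets and vertices. For a bounded convex set $K$ of positive dimension, they are at least the corresponding ranks of any slack matrix of valid inequalities and points of $K$.
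* **(F4)** Both ranks are lower semicontinuous on nonnegative matrices of a given format.

The construction has three steps. We encode $G$ in a polytope $H$. We then build lattice-free polytopes $Q\subset V$ in $\mathbb R^d$, where $Q$ has few vertices and $V$ contains $d+1$ widely separated copies of $H$. Finally, the columns of $R$ generate a pyramid over $Q$ whose apex is close to the origin.

Pyramids of this kind are the device of [BBCM11, ABP18] for forcing facets. Forcing facets is not enough for us, because a maximal set could have further facets that cut off the complicated part of $V$. The purpose of the second step is to ensure that these further facets always spare one copy of $H$.

### Encoding the graph

Let $G=([N],E)$, and put $m:=3N$, $M:=N+1$, and $Z:=N(M+3)$. For $s=(s^0,s^1,s^2)\in\{\pm1\}^m$, let $I(s):=\{i:s^0_i=1\}$. Let $\nu_i(s):=1$ if $i$ belongs to $I(s)$ and has a neighbor in $I(s)$, and let $\nu_i(s):=0$ otherwise. Define

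$$y_s:=\frac1Z\Big(Ms^0,\ \big(s^1_i(2-\nu_i(s))\big)_{i\in[N]},\ \big(s^2_i(1+\nu_i(s))\big)_{i\in[N]}\Big).$$

Let $Y:=\operatorname{conv}\{y_s:s\in\{\pm1\}^m\}$ and $H:=Y^\circ$. Let $P$ be the set of vectors $\frac1Z(M(2\pi-\mathbf 1),v,v')$ with $\pi\in[0,1]^N$ and, for all $i\in[N]$,

$$|v_i|\leq\min\Big\{2,\ \min_{j:\,ij\in E}(3-\pi_i-\pi_j)\Big\},\qquad|v'_i|\leq1+\min\Big\{\pi_i,\ \sum_{j:\,ij\in E}\pi_j\Big\}.\tag{3}$$

Then $P$ is a polytope with the origin in its interior, and it is defined by $8N+4|E|$ inequalities. Hence $P^\circ$ is the convex hull of that many points.

**Lemma 2.1.**

1. *For $s\in\{\pm1\}^m$, the vector $y_s$ is the unique maximizer of $s^\top y$ over $P$, and $s^\top y_s=1$.*
2. *For all $\xi\in\mathbb R^m$, we have $\|\xi\|_1/Z\leq\sigma_Y(\xi)\leq\sigma_P(\xi)\leq\min\{M\sigma_Y(\xi),\|\xi\|_1\}$.*
3. *For $\xi\in(2\mathbb Z+1)^m$, we have $\sigma_Y(\xi)\geq1$, with equality exactly when $\xi\in\{\pm1\}^m$.*
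4. *$\operatorname{xc}(H)\geq\operatorname{xc}(\operatorname{STAB}(G))$ and $\operatorname{sxc}(H)\geq\operatorname{sxc}(\operatorname{STAB}(G))$.*

*Proof.* For fixed $\pi$, the unique best choice of $(v,v')$ makes (3) tight and has signs $(s^1,s^2)$. The value of $Zs^\top y$ is then $MN-2M\|\pi-\chi_{I(s)}\|_1$ plus the sum of the $2N$ right-hand sides in (3). Each right-hand side is 1-Lipschitz in the $\ell_1$ norm, and $M>N$. So $\pi=\chi_{I(s)}$ is the unique optimum. At this point the right-hand sides equal $2-\nu_i(s)$ and $1+\nu_i(s)$, which proves (1).

In particular $Y\subset P$. The entries of $y_s$ have signs $s$ and absolute values at least $1/Z$. The entries of any point of $P$ have absolute values at most $M/Z\leq1$. This gives (2).

If $\xi$ has odd entries and sign vector $s$, then $y_s^\top\xi\geq1+\|\xi-s\|_1/Z$. Together with (1), this gives (3).

For (4), observe that

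$$Z\,(0,2\cdot\mathbf 1,\mathbf 1)^\top y_s\leq\sum_{i}(5-\nu_i(s))\leq5N.\tag{4}$$

Equality holds throughout exactly when $s^1=s^2=\mathbf 1$ and $I(s)$ is stable. Thus a face of $Y$ is affinely equivalent to $\operatorname{STAB}(G)$. Passing to a face increases neither $\operatorname{xc}$ nor $\operatorname{sxc}$. The slack matrices of $Y$ and $H$ are transposes of each other, so (F3) completes the proof. ■

### Placing $d+1$ copies

Let $k$ be the least positive integer with $2^{k-1}>(m+k)(k+1)^2$, and put $d:=m+k$. Then $k\geq2$ and $2^k=O(N\log^2N)$.

Choose *centers* $z^0=0,z^1,\dots,z^d\in\{0,1\}^k$ at pairwise Hamming distance at least 3, with $z^1,\dots,z^k$ linearly independent. This can be done greedily. At each step the distance condition excludes fewer than $2^{k-1}$ points, and a proper subspace contains at most $2^{k-1}$ points of $\{0,1\}^k$. Set

$$\varepsilon:=\frac1{2(d+1)!},\quad\mu:=3M,\quad\Omega:=\frac{2(2Z+5k)(1+\mu)}{\varepsilon},\quad\Lambda:=3\Omega,\quad\Lambda':=10k\mu\Lambda.$$

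Note that $\Omega$ is an even integer. Write points of $\mathbb R^d$ as $(\xi,\zeta)\in\mathbb R^m\times\mathbb R^k$. Distances and balls in $\mathbb R^d$ refer to the norm

$$\|(\xi,\zeta)\|:=\|\xi\|_1/\Omega+\|\zeta\|_1.$$

We give each $z\in\{0,1\}^k$ an offset $w_z\in\mathbb R^m$ and an affine function $\varphi_z$. Put $w_z:=\Omega e_j$ if $z$ is within Hamming distance 1 of $z^{k+j}$ for some $j\in[m]$, and put $w_z:=0$ otherwise. Thus every center has the same offset as its neighbors. Put

$$\varphi_z(\zeta):=1+\sum_{l=1}^k\lambda_{z,l}(1-2z_l)(\zeta_l-z_l),\qquad
\lambda_{z,l}:=\begin{cases}\Lambda'&\text{if $z$ is a center,}\\ \mu&\text{if flipping $z_l$ gives a center,}\\ \Lambda&\text{otherwise.}\end{cases}$$

Let $S_0:=(2\mathbb Z+1)^m\times\mathbb Z^k$, and define

$$\begin{aligned}
V&:=\{(\xi,\zeta):\ \sigma_Y(\xi-w_z)\leq\varphi_z(\zeta)\text{ for all }z\in\{0,1\}^k\},\\
Q_z&:=\{(\xi,\zeta):\ \|\zeta-z\|_1\leq1/\Lambda,\ \ \sigma_P(\xi-w_z)\leq\min\{\varphi_z(\zeta),\mu\}\},\\
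Q&:=\operatorname{conv}\textstyle\bigcup_zQ_z.
\end{aligned}$$

For $0\leq i\leq d$, let $o_i:=(w_{z^i},z^i)$ and $H_i:=o_i+(H\times\{0\})$.

**Lemma 2.2.**

1. *$Q$ and $V$ are rational polytopes with $0\in\operatorname{int}Q$ and $Q\subset V$. Moreover, $V\cap\{\zeta=z^i\}=H_i$ for all $i$.*
2. *$Q$ is the convex hull of $O(N^3\log^4N)$ points, which can be computed in polynomial time.*
3. *$V\cap S_0=\{(w_z+s,z):z\in\{0,1\}^k,\ s\in\{\pm1\}^m\}$. Near each $p\in V\cap S_0$, both $Q$ and $V$ coincide with a half-space $\{u:a_p^\top u\leq1\}$, where $a_p^\top p=1$. These half-spaces define $V$.*

*Proof.* We claim that, for $z'\neq z$ and $\|\zeta-z\|_1\leq1/\Lambda$,

$$\varphi_{z'}(\zeta)\geq\mu+\|w_z-w_{z'}\|_1.\tag{5}$$

The right-hand side is at most $\mu+2\Omega\leq\Lambda$. If $z'$ is a center, then $\varphi_{z'}(\zeta)\geq\Lambda'(1-1/\Lambda)\geq\Lambda$. If $z'$ is not a center, its slopes are at most $\Lambda$, so $\varphi_{z'}(\zeta)\geq\varphi_{z'}(z)-1$. At most one of these slopes equals $\mu$. Hence $\varphi_{z'}(z)-1\geq\Lambda$, unless $z$ is a center adjacent to $z'$. In that last case $\varphi_{z'}(z)-1=\mu$ and $w_z=w_{z'}$. This proves (5).

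By (5), subadditivity, and Lemma 2.1(2), we get $Q_z\subset V$ and $H_i\subset V$. The constraint for $z^i$ gives $V\cap\{\zeta=z^i\}\subset H_i$. The origin is interior to $Q_{z^0}$.

To see that $V$ is bounded, let $(\xi,\zeta)$ be a recession direction. Use the constraint for the $z$ that has $z_l=1$ exactly when $\zeta_l>0$. It gives $\sigma_Y(\xi)\leq-\|\zeta\|_1$, so the direction is zero. This proves (1).

For (2), consider

$$F_z:=\{(\zeta,\theta):\ \|\zeta-z\|_1\leq1/\Lambda,\ 0\leq\theta\leq\mu,\ \theta\leq\varphi_z(\zeta)\}.$$

This is a prism with $4k$ vertices cut by one half-space, so it has at most $16k^2$ vertices. The set $Q_z$ is the image of $F_z\times P^\circ$ under the map $((\zeta,\theta),\xi)\mapsto(w_z+\theta\xi,\zeta)$. This map is affine in each of its two arguments. Hence $Q_z$ is the convex hull of at most $16k^2(8N+4|E|)$ explicit points. Summing over $z$ gives (2).

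For (3), let $(\xi,\zeta)\in S_0$, and let $z$ be the point of $\{0,1\}^k$ nearest to $\zeta$. Then $\varphi_z(\zeta)\leq1$, with equality only if $\zeta=z$. The vector $\xi-w_z$ has odd entries. By Lemma 2.1(3), membership in $V$ therefore forces $\zeta=z$ and $\xi-w_z\in\{\pm1\}^m$.

Conversely, let $p=(w_z+s,z)$. By Lemma 2.1(1), $\sigma_P(\xi)=y_s^\top\xi$ for $\xi$ near $s$. So near $p$ the set $Q_z$ coincides with the half-space

$$y_s^\top(\xi-w_z)\leq\varphi_z(\zeta),\tag{6}$$

whose boundary contains $p$. The inequalities (6) define $V$, and $Q_z\subset Q\subset V$. Since $0\in\operatorname{int}V$, each of them can be normalized to the form $a_p^\top u\leq1$. ■

The next lemma says that a thin convex set cannot come close to all the copies.

**Lemma 2.3.** *If a closed convex set $W\subset\mathbb R^d$ contains a point within distance $\varepsilon$ of each $o_i$, then it contains a ball of radius $\varepsilon$.*

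*Proof.* Divide the $\xi$-coordinates by $\Omega$, so that the norm becomes the $\ell_1$ norm. Then $o_0=0$, and $o_1,\dots,o_d$ are the columns of a nonsingular $0/1$ matrix. By Cramer's rule, its inverse has $\ell_1$ operator norm at most $d!$. Hence $\operatorname{conv}\{o_0,\dots,o_d\}$ contains the ball of radius $1/(d+1)!=2\varepsilon$ about its barycenter. Every point of this simplex is within $\varepsilon$ of $W$. Comparing support functions shows that $W$ contains the concentric ball of radius $\varepsilon$. ■

The following lemma is the reason for the three different slopes. It shows that the interior of $Q$ lies between $H_i$ and every distant point of $V$.

**Lemma 2.4.** *Let $v\in H_i$, and let $u\in V$ satisfy $\|u-o_i\|>\varepsilon/2$. Then for some $\theta\in(0,1/2]$, the ball of radius $1/\Lambda'$ about $(1-\theta)v+\theta u$ is contained in $Q$.*

*Proof.* After a translation and reflections of the $\zeta$-coordinates, we may assume that $o_i=0$ and that the neighbors of the center are $e_1,\dots,e_k$. Write $u=(\xi,\zeta)$ and $\tau:=\sum_l\zeta_l$. The constraints of $V$ for the center and its neighbors give

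$$0\leq1+\Lambda'\tau,\qquad0\leq\sigma_Y(\xi)\leq1+\mu+\Lambda\tau-(\Lambda+\mu)\zeta_l\quad(l\in[k]).\tag{7}$$

Let $\bar\tau:=\max\{\tau,(1+\mu)/\Lambda\}$. Then (7) implies $\zeta_l\leq2\bar\tau$ and $-\tau\leq\bar\tau$. Hence

$$\|\zeta\|_1=2\sum_l\max\{\zeta_l,0\}-\tau\leq5k\bar\tau.$$

Averaging (7) over $l$, and using $0\leq\Lambda-(\Lambda+\mu)/k\leq\Lambda$, gives $\sigma_Y(\xi)\leq2\Lambda\bar\tau$.

If $\bar\tau=(1+\mu)/\Lambda$, these bounds and Lemma 2.1(2) give

$$\|u\|\leq\frac{2Z(1+\mu)}\Omega+\frac{5k(1+\mu)}\Lambda\leq\frac\varepsilon2,$$

contrary to the hypothesis. So $\bar\tau=\tau>(1+\mu)/\Lambda$.

Take $\theta:=1/(10k\Lambda\tau)\leq1/2$, and write $(1-\theta)v+\theta u=(\xi',\zeta')$. Then $\zeta'=\theta\zeta$, and

$$\|\zeta'\|_1\leq\frac1{2\Lambda},\qquad\sigma_P(\xi')\leq M(1+2\Lambda\tau\theta)\leq2M,\qquad\varphi_{z^i}(\zeta')=1+\Lambda'\theta\tau=1+\mu.$$

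A displacement of norm at most $1/\Lambda'$ changes these three quantities by at most $1/(2\Lambda)$, $1$, and $1$, respectively. Since $2M+1\leq\mu$, the displaced point lies in $Q_{z^i}$. ■

Let $g(u):=\max_{p\in V\cap S_0}a_p^\top u$ be the gauge of $V$.

**Remark 2.5.** *There is a number $\Gamma\geq\Lambda'$, with $\log\Gamma$ bounded by a polynomial in $N$, such that:*

1. *$\|u\|\leq\Gamma$ for all $u\in V$;*
2. *$g(u)\geq1+1/\Gamma$ for all $u\in S_0\setminus V$;*
3. *$|(a-a_p)^\top u|\leq\Gamma(1-a^\top p)\,g(u)$ for all $p\in V\cap S_0$, $a\in Q^\circ$, and $u\in\mathbb R^d$.*

*Proof.* The vectors $a_p$ and the generators of $Q$ have polynomial encoding length. By Cramer's rule, so do the vertices of $V$ and of $Q^\circ$. This gives (1), and it gives (2) because $S_0\subset\mathbb Z^d$.

In (3), the left-hand side is convex in $a$ and the right-hand side is affine in $a$. So it suffices to consider vertices $a$ of $Q^\circ$. By Lemma 2.2(3), either $a=a_p$ or $a^\top p<1$. In the second case, both $1/(1-a^\top p)$ and $\max_{u\in V}|(a-a_p)^\top u|$ are at most exponential in a polynomial of $N$. ■

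### The pyramid

Let $q:=d+1$, and write points of $\mathbb R^q$ as $(u,t)\in\mathbb R^d\times\mathbb R$. For an even integer $D\geq16\Gamma^3$, put

$$T:=D+1,\qquad\kappa:=1-\frac1T,\qquad\eta:=\frac{4\Gamma}T\leq\frac1{4\Gamma^2}.$$

Let $v_1,\dots,v_{n-1}$ be the generators of $Q$ from Lemma 2.2(2). Define

$$S:=S_0\times(1+D\mathbb Z),\qquad r_j:=(Dv_j,T)=T(\kappa v_j,1)\quad(j<n),\qquad r_n:=(0,-1/D).\tag{8}$$

A rational diagonal scaling takes $S$ to $b+\mathbb Z^q$, where $b=(\frac12,\dots,\frac12,0,\dots,0,\frac1D)$ has denominator $D$. This scaling preserves $X$, size, and $\alpha$-minimality, so we may work with (8).

The pyramid $\Pi:=\operatorname{conv}\{r_1,\dots,r_n\}$ contains the origin in its interior. Hence $\operatorname{cone}R=\mathbb R^q$. The only level $t\in1+D\mathbb Z$ that meets $\operatorname{int}\Pi$ is $t=1$. The section of $\Pi$ at that level is $\frac{T}{T+1/D}Q\subset\operatorname{int}V$, which misses $S_0$ by Lemma 2.2(3). So $\Pi$ is $S$-free. If $x\geq0$ and $\sum_jx_j<1$, then $Rx\in\operatorname{int}\Pi$. Therefore $\sum_jx_j\geq1$ is valid for $X$.

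**Proposition 2.6.** *Let $\psi$ be a minimal cut-generating function with $A:=\max_j\psi(r_j)\leq T/2$.*

1. *If $\psi(u,1)\leq1$, then $u\in(1+\eta)V$.*
2. *There is an index $i$ such that $\psi((1-\eta)v,1)\leq2A/T$ for all $v\in H_i$.*

*Proof.* Let $B:=\{r:\psi(r)\leq1\}$. By (F2), $\psi$ is the maximum of the linear functions $\ell(u,t)=a^\top u+a_0t$ that define the facets of $B$. Also $A\geq0$, since $\psi$ is a gauge. By (8), each facet function satisfies

$$\ell(u,1)\leq A/T\leq1/2\qquad\text{for all }u\in\kappa Q.\tag{9}$$

*Step 1: facets that cut off a point at level 1.* Suppose that $\ell(p,1)\geq1$ for some $p\in V\cap S_0$. Put $\omega:=\sigma_Q(a)$. Since $p\in Q$, we have

$$\omega+a_0\geq a^\top p+a_0\geq1,\qquad\kappa\omega+a_0\leq1/2.$$

It follows that $\omega\geq T/2$, that $a^\top p/\omega\geq\kappa$, and that $|a_0/\omega+1|\leq2/T$. Applying Remark 2.5(3) to $a/\omega\in Q^\circ$ gives

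$$\Big|\frac{\ell(u,t)}\omega-(a_p^\top u-t)\Big|\leq\frac{\Gamma g(u)+2|t|}T\qquad\text{for all }(u,t).\tag{10}$$

*Step 2: an outer bound for $B$.* Let $(u,t)\in B$ with $|t|\geq1$, and choose $p$ with $a_p^\top u=g(u)$. Since $(p,1)\in S$, some facet function has $\ell(p,1)\geq1$. From (10) and $\ell(u,t)/\omega\leq2/T$ we obtain

$$(1-\Gamma/T)\,g(u)\leq t+4|t|/T.$$

This is impossible for $t\leq-1$. For $t\geq1$ it gives

$$g(u/t)\leq\frac{1+4/T}{1-\Gamma/T}\leq1+\eta.\tag{11}$$

Taking $t=1$ proves (1).

By (F1), we can choose a point of $S$ in the relative interior of each facet of $B$. We have just shown that its level is either 1 or at least $T$. Call the facet *near* or *far* accordingly. To prove (2), we bound the functions of the two types separately.

*Step 3: near facets.* Let $(p,1)$ be the chosen point of a near facet. By (11) and Remark 2.5(2), $p\in V\cap S_0$. Hence (10) applies, and for every $v\in V$,

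$$\ell((1-\eta)v,1)/\omega\leq-\eta+(\Gamma+2)/T\leq0.$$

So near facets satisfy the required bound for every $i$.

*Step 4: choosing the copy.* Suppose first that $B\subset\{t\leq T\}$. A far facet then has a relative interior point in the supporting hyperplane $t=T$, so its function is $\ell(u,t)=t/T$. By (9), $\ell(u,1)=\ell(0,1)\leq A/T$ for all $u$. In this case (2) holds for every $i$.

Otherwise the hyperplane $t=T$ meets $\operatorname{int}B$. Let

$$W:=\{u:(Tu,T)\in B\}.$$

Every interior point of $TW$ then corresponds to an interior point of $B$. Since $T\in1+D\mathbb Z$, the set $TW$ is $S_0$-free. Every point of $\mathbb R^d$ is within distance $d$ of $S_0$, and $T\varepsilon>d$. So $W$ contains no ball of radius $\varepsilon$. By Lemma 2.3, there is an index $i$ such that

$$\|u-o_i\|>\varepsilon\qquad\text{for all }u\in W.\tag{12}$$

*Step 5: far facets spare this copy.* Let $\ell$ define a far facet, and write its chosen point as $(t\bar u,t)$ with $t\geq T$. Then $\ell(\bar u,1)=1/t>0$. Since $B$ is convex and contains the origin, $\bar u\in W$.

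By (11), the point $u:=\bar u/(1+\eta)$ lies in $V$. Moreover $\|u-\bar u\|\leq\eta\Gamma\leq\varepsilon/2$, because $\Gamma\geq\Omega\geq2/\varepsilon$. So (12) gives $\|u-o_i\|>\varepsilon/2$.

Let $v\in H_i$. Lemma 2.4 provides $\theta\in(0,1/2]$ such that $Q$ contains the ball of radius $1/\Gamma$ about $u':=(1-\theta)v+\theta u$. Put

$$u'':=(1-\theta)(1-\eta)v+\theta\bar u.$$

Then

$$\|u''-\kappa u'\|\leq\eta\Gamma+\Gamma/T\leq2\eta\Gamma\leq\kappa/\Gamma,$$

so $u''\in\kappa Q$. By (9),

$$A/T\geq\ell(u'',1)=(1-\theta)\,\ell((1-\eta)v,1)+\theta\,\ell(\bar u,1).$$

The last term is positive and $1-\theta\geq1/2$. Hence $\ell((1-\eta)v,1)\leq2A/T$. Together with Step 3, this proves (2). ■

**Corollary 2.7.** *Let $\rho$ be $\alpha$-minimal with $\rho(r_j)\leq D/(2\alpha)$ for all $j$, and let $K:=\{u:\rho(u,1)\leq1\}$. Then, for some $i$,*

$$(1-\eta)H_i\subset K\subset(1+\eta)V.$$

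*Proof.* Choose a minimal $\psi$ with $\psi\leq\rho\leq\alpha\psi$. Proposition 2.6 applies to $\psi$, with $A\leq D/(2\alpha)$. Its first part gives the outer inclusion. Its second part gives $\rho((1-\eta)v,1)\leq2\alpha A/T\leq1$ for all $v\in H_i$. ■

*Proof of Theorem 1.1.* We use the instance (8). The bounds on $q$ and $n$, the equality $\operatorname{cone}R=\mathbb R^q$, and the first assertion were established above.

For $0\leq i\leq d$ and $0\leq\eta<1$, let $\Sigma_i(\eta)$ be the matrix with entries

$$(1+\eta)-(1-\eta)\,a_p^\top v.$$

Its rows are indexed by the points $p=(w_{z^i}+s,z^i)$ with $s\in\{\pm1\}^m$, and its columns by the vertices $v$ of $H_i$. By (6), $\Sigma_i(0)$ is the slack matrix of $H$ up to positive scaling of the rows.

By (F3), (F4), and Lemma 2.1(4), there is an $\eta_0>0$, depending only on $G$, with the following property. For all $i$ and all $\eta<\eta_0$, the nonnegative rank of $\Sigma_i(\eta)$ is at least $\operatorname{xc}(\operatorname{STAB}(G))$, and its positive semidefinite rank is at least $\operatorname{sxc}(\operatorname{STAB}(G))$. Choose $D_0\geq\max\{16\Gamma^3,4\Gamma/\eta_0\}$, and let $D\geq D_0$.

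Suppose that $\rho$ is $\alpha$-minimal and $\rho(r_j)\leq D/(2\alpha)$ for all $j$. By Corollary 2.7, $K$ is bounded, and some $\Sigma_i(\eta)$ is a slack matrix of valid inequalities and points of $K$. Since $K$ is an affine section of $\{r:\rho(r)\leq1\}$, any extended formulation of the latter set gives one of $K$ of the same size. By (F3), the linear and semidefinite sizes of $\rho$ are at least $\operatorname{xc}(\operatorname{STAB}(G))$ and $\operatorname{sxc}(\operatorname{STAB}(G))$, respectively.

Consequently, every function in the second assertion has $\rho(r_j)>D/(2\alpha)$ for some $j$. As $\alpha$-minimal functions are nonnegative, the point $(2\alpha/D)\mathbf 1$ satisfies its cut. ■

## 3 Bounding the Gap in Terms of the Data

The denominator of $b$ grows in Theorem 1.1, and this cannot be avoided. By [ABP18, Theorem 3], there is a constant $C_q$, depending only on $q$, such that the gauges of $S$-free polyhedra with at most $q+1$ facets approximate every rational instance within $C_qD$. These polyhedra need not be maximal. The standard operation of pushing facets outward makes them maximal at little cost.

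**Proposition 3.1.** *If $R$ is rational and $b$ has denominator $D$, then the minimal functions of linear size at most $2q+2$ approximate $X$ within $C_qD$.*

*Proof.* Let $B$ be an $S$-free polyhedron with at most $q+1$ facets and $0\in\operatorname{int}B$. Let $\gamma$ be its gauge, and let $\theta>0$. It suffices to find a minimal $\psi$ of linear size at most $2q+2$ with $\psi(r_j)\leq\gamma(r_j)+\theta$ for all $j$, and then to let $\theta\to0$.

The origin and the points $r_j/(\gamma(r_j)+\theta)$ lie in $\operatorname{int}B$. Choose a rational simplex that contains them in its interior. Tighten the inequalities of $B$ slightly and approximate them by rational inequalities on this simplex. This gives a rational polytope inside $B$ that has at most $2q+2$ inequalities and contains the same points in its interior.

Now process its inequalities one at a time. For the current inequality $a^\top r\leq a_0$, consider the points of $S$ that satisfy all the other current inequalities strictly. If there are none, delete the inequality. Otherwise, replace $a_0$ by the minimum of $a^\top r$ over these points. This minimum exists and is at least $a_0$, because $a^\top S$ is a translate of a discrete subgroup of $\mathbb R$ and the current polyhedron is $S$-free.

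Each step enlarges the polyhedron and keeps it $S$-free. At the end, each remaining inequality is tight at a point of $S$ at which all the others are strict. By (F1) and (F2), the gauge of the final polyhedron is the required function $\psi$. ■

Combining this with Theorem 1.1 for $\alpha=1$ determines the order of the gap.

**Corollary 3.2.** *Fix one of the dimensions $q$ obtained in Corollary 1.2 and an integer $L$ with $2q+2\leq L\leq2^{\delta q}$. Consider the rational instances with $\operatorname{cone}R=\mathbb R^q$ and denominator $D$. As $D\to\infty$ through even integers, the worst-case approximation factor of the minimal functions of size at most $L$ is $\Theta(D)$. This holds for both linear and semidefinite size, with constants depending on $q$.*

Thus the order of the gap does not change between size $2q+2$ and size $2^{\delta q}$, while the factor is 1 at size $2^q$.

Corollary 2.7 does not use compactness, and it already applies when $\log D$ is polynomial in $N$. This gives a conditional bound that does not depend on how the function is represented.

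**Proposition 3.3.** *There is a sequence of rational instances, the $h$-th computable in time polynomial in $h$, each with $\operatorname{cone}R=\mathbb R^q$ and the valid cut $\sum_jx_j\geq1$, for which the following holds. Suppose that each instance has a $2^q$-minimal function $\rho_h$ whose cut is violated by the point $(2^{-q}/n)\mathbf 1$. Suppose also that the tests $\rho_h(r)\leq1$ have Boolean circuits of size polynomial in $h$ and the encoding length of $r$. Then $\mathrm{NP}\subset\mathrm P/\mathrm{poly}$.*

*Proof.* Apply the usual reduction from 3-SAT to the stable set problem to the formula consisting of all 3-clauses on $h$ variables. Call the resulting graph $G$. Every 3-SAT formula on these variables corresponds to an induced subgraph of $G$. It therefore suffices to decide, given $J\subset[N]$ and $j\in\{0,\dots,N\}$, whether the stability number $\operatorname{stab}(G[J])$ is at most $j$.

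Put $\xi_J:=(\chi_J/(2M),\,2N\mathbf 1,\,N\mathbf 1)$. The first block contributes $|I(s)\cap J|-|J|/2$ to $Zy_s^\top\xi_J$. By (4), the other two blocks contribute $5N^2$ if $y_s$ lies on the stable set face of $Y$, and at most $5N^2-N$ otherwise. Hence

$$Z\sigma_Y(\xi_J)=\operatorname{stab}(G[J])-|J|/2+5N^2.$$

So $\xi:=Z\xi_J/(j-|J|/2+5N^2)$ lies in $H$ exactly when $\operatorname{stab}(G[J])\leq j$.

Let $u_i:=o_i+(\xi,0)$ for $0\leq i\leq d$. If $\xi\notin H$, then every $u_i$ lies outside $V$ by Lemma 2.2(1). In that case $g(u_i)$ is a rational number greater than 1 of polynomial encoding length. We can therefore fix an even $D\geq\max\{16\Gamma^3,2n4^q\}$, of polynomial encoding length and independent of $J$ and $j$, such that $\xi\notin H$ implies

$$g(u_i)>\frac{1+\eta}{1-\eta}\qquad\text{for all }i.$$

Use the instance (8) with this $D$. Since $\rho_h\geq0$ and its cut is violated by $(2^{-q}/n)\mathbf 1$, all of its cut coefficients are less than $n2^q\leq D/(2\cdot2^q)$. Corollary 2.7 with $\alpha=2^q$ now shows that $\xi\in H$ if and only if $\rho_h((1-\eta)u_i,1)\leq1$ for some $i$. These $d+1$ tests give polynomial-size circuits for 3-SAT. ■

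## References

[ABP18] G. Averkov, A. Basu, and J. Paat. Approximation of corner polyhedra with families of intersection cuts. *SIAM Journal on Optimization*, 28, 2018. Theorem numbers refer to arXiv:1705.02015.

[BBCM11] A. Basu, P. Bonami, G. Cornuéjols, and F. Margot. On the relative strength of split, triangle and quadrilateral cuts. *Mathematical Programming*, 126:281–314, 2011.

[BC09] V. Borozan and G. Cornuéjols. Minimal valid inequalities for integer constraints. *Mathematics of Operations Research*, 34:538–546, 2009.

[BCCZ10] A. Basu, M. Conforti, G. Cornuéjols, and G. Zambelli. Maximal lattice-free convex sets in linear subspaces. *Mathematics of Operations Research*, 35:704–720, 2010.

[BCD15] A. Basu, M. Conforti, and M. Di Summa. A geometric approach to cut-generating functions. *Mathematical Programming*, 151, 2015. arXiv:1701.06692.

[BCR11] C. Bocci, E. Carlini, and F. Rapallo. Perturbation of matrices and nonnegative rank with a view toward statistical models. *SIAM Journal on Matrix Analysis and Applications*, 32, 2011.

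[BS19] A. Basu and S. Sankaranarayanan. Can cut-generating functions be good and efficient? *SIAM Journal on Optimization*, 29, 2019. arXiv:1803.00667.

[CCD+15] M. Conforti, G. Cornuéjols, A. Daniilidis, C. Lemaréchal, and J. Malick. Cut-generating functions and $S$-free sets. *Mathematics of Operations Research*, 40(2), 2015.

[CWY15] G. Cornuéjols, L. Wolsey, and S. Yıldız. Sufficiency of cut-generating functions. *Mathematical Programming*, 152:643–651, 2015.

[Exp26] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, December 2026.

[FGP+15] H. Fawzi, J. Gouveia, P.A. Parrilo, R.Z. Robinson, and R.R. Thomas. Positive semidefinite rank. *Mathematical Programming*, 153, 2015. arXiv:1407.4095.

[GJW18] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47, 2018. arXiv:1604.07062.

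[Lov89] L. Lovász. Geometry of numbers and integer programming. In *Mathematical Programming: Recent Developments and Applications*. Kluwer, 1989.

[Yan91] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.

[Zam09] G. Zambelli. On degenerate multi-row Gomory cuts. *Operations Research Letters*, 37:21–22, 2009.
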